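# Optimal offsets and weights of two-diagonal preconditioners for dense multilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner $I+S_\alpha^s+K_\beta^k$ for a multilinear system with a strong $\mathcal M$-tensor leaves the offsets $s,k$ and the weights $\alpha,\beta$ free. We ask which offsets are best when the weights may be any real numbers. We treat dense tensors of order $m\ge3$, sampled from a positive continuous kernel with optional independent noise, and study the local convergence factor $R$ as the dimension $n$ tends to infinity. Let $1-\varepsilon$ be the factor without preconditioning.

For a constant kernel and right-hand side, and one upper diagonal with a common weight and $s/n\to\sigma\in(0,1)$, the Jacobi and Gauss–Seidel type schemes have a phase transition at $\sigma_*=2\sqrt3-3$. As $\varepsilon\to0$, the optimal $1-R$ has order $\varepsilon$ below $\sigma_*$, order $\varepsilon^{1/3}$ at $\sigma_*$, and order $\varepsilon^{1/2}$ above it. For a general kernel and fixed offsets, constant entries give $1-R\le2\varepsilon$, and we determine the optimum for periodic entries. Bounded entries that vary along a single diagonal can make $R$ arbitrarily small.

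## 1. Introduction

Multilinear systems

$$\mathcal A\mathbf x^{m-1}=\mathbf b,\qquad (\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$

arise in numerical differential equations, data analysis and tensor complementarity problems. Ding and Wei in [2] proved that (1) has a unique positive solution when $\mathcal A$ is a strong $\mathcal M$-tensor and $\mathbf b>\mathbf 0$. Liu et al. in [4] developed tensor splitting iterations for it. Guo in [9] proved their linear convergence by studying the Jacobian at the solution, and Niu et al. in [10] combined them with Anderson acceleration.

Kohno et al. in [8] preconditioned matrix equations with a weighted first superdiagonal. Li et al. in [5] carried this preconditioner over to tensors, and Cui et al. in [6] and Liu et al. in [7] proposed other patterns. Khosravi Dehdezi and Karimi in [1] introduced the family $I+S_\alpha^s+K_\beta^k$, which uses an arbitrary upper diagonal $s$ and an arbitrary lower diagonal $k$.

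The comparison theorems for these preconditioners keep the weights in $[0,1]$, and they do not indicate which diagonals to take. The experiments in [1], however, use weights up to $30$, and the fastest runs in two of the examples have weights near $8$ and $25$. This suggests a question that we have not found in the literature: *once the weights are unrestricted, which diagonals are best, and how much can they gain?*

We study it for dense tensors with $m\ge3$, in terms of the local convergence factor $R$ in the limit $n\to\infty$. Weights in $[0,1]$ then gain nothing, and the useful weights have size $n^{m-1}$. Let $1-\varepsilon$ be the unpreconditioned factor. Our results are as follows.

- For the random tensors with a constant kernel, one diagonal with a common weight has a phase transition at $s/n=2\sqrt3-3\approx0.464$. For small $\varepsilon$ there is a unique best ratio $s/n$, close to this value, and it gives $R=1-\varepsilon^{1/3}$ (Propositions 2 and 3).
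- For the same tensors, two diagonals give the Jacobi type scheme the order $\varepsilon^{1/3}$ on an open set of offset ratios, where each diagonal alone gives only $\varepsilon^{1/2}$ (Proposition 4).
- For every positive continuous kernel and fixed offsets, we bound the gain from constant entries and find the optimum over periodic entries. The infimum of $R$ over all bounded entries is $0$ (Propositions 5 and 6).
- For a constant kernel, the square-root acceleration also holds from $\mathbf x_0=\mathbf 0$ (Proposition 7).

The reason is that a nilpotent off-diagonal part stores earlier iterates inside the current one, and a dense tensor averages them. The one-step scheme then acts like a multistep method. Stationary multistep methods were analysed by Niethammer and Varga in [12]. Akian et al. in [11] obtained the factors $1-\varepsilon^{1/d}$ by storing $d$ iterates in an extension of Nesterov's method. The schemes here store one iterate, and the offsets decide which multistep methods they can imitate. The Schwarz lemma argument in Proposition 5 is that of Khargonekar and Tannenbaum [13] in robust control. The exponential substitution in Proposition 6 is in the spirit of Gromov's sprays [16].

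Section 2 defines the systems and reduces the computation of $R$ to a scalar equation. Section 3 contains the main results. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\operatorname{spr}$ for the spectral radius. The vector of ones is $\mathbf 1$, the entrywise power is $\mathbf x^{[p]}$, and $\mathcal I$ is the identity tensor. The majorization matrix is $M(\mathcal A)=(a_{ij\dots j})$.

**Lemma 1** [2, 3]. *A tensor with nonpositive off-diagonal entries is a strong $\mathcal M$-tensor if and only if $\mathcal A\mathbf x^{m-1}>\mathbf 0$ for some $\mathbf x>\mathbf 0$. In that case (1) has exactly one positive solution for each $\mathbf b>\mathbf 0$.*

**Definition 1.** Fix $m\ge3$. Let $B$ be positive and continuous on $[0,1]^m$ and symmetric in its last $m-1$ variables. Let $x$ be positive and continuous on $[0,1]$, and suppose that
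$$b(t):=x(t)^{m-1}-\int B(t,u_2,\dots,u_m)\,x(u_2)\cdots x(u_m)\,du>0 .$$
A *dense family* consists of the systems with $\mathbf b_n=(b(i/n))_i$ and $\mathcal A_n=\mathcal I-\mathcal B_n$, where $\mathcal B_n$ has zero diagonal and off-diagonal entries
$$n^{1-m}B(i_1/n,\dots,i_m/n)\,\xi_{i_1\dots i_m}.$$
The $\xi$'s are independent, positive and bounded, with a fixed common law of mean $1$. The case $\xi\equiv1$ is allowed. The family is *flat* if $B$ is a constant in $(0,1)$ and $b\equiv1$.

Flat families are normalized versions of the usual test tensors with independent random entries. For each choice of offsets, all statements below hold almost surely.

Let $\mathcal J$ be the integral operator on $C[0,1]$ with kernel
$$J(t,u)=x(u)^{2-m}\int B(t,u,u_3,\dots,u_m)\,x(u_3)\cdots x(u_m)\,du_3\cdots du_m .$$
Put $\rho=\operatorname{spr}\mathcal J$ and $\varepsilon=1-\rho$. Since $\mathcal Jx^{m-1}=x^{m-1}-b$, we have $\rho<1$. By Jentzsch's theorem, $\rho$ is a positive eigenvalue and all other eigenvalues have smaller modulus. In the flat case $J\equiv B\equiv\rho$.

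We use the variable $\mathbf y=\mathbf x^{[m-1]}$ and put $F_n(\mathbf y)=\mathcal B_n\mathbf x^{m-1}$.

**Lemma 2.** *For large $n$, $\mathcal A_n$ is a strong $\mathcal M$-tensor. Its positive solution $\mathbf x_n^*$ satisfies*
$$\max_i|x^*_{n,i}-x(i/n)|\to0,\qquad \big\|F_n'(\mathbf y_n^*)-\big(\tfrac1nJ(\tfrac in,\tfrac jn)\big)_{ij}\big\|\to0,$$
*and $\|M(\mathcal A_n)-I\|\to0$. Near $\mathbf y_n^*$, the derivatives $F_n'$ are bounded and equicontinuous, uniformly in $n$.*

**Proof.** Let $\hat{\mathbf x}=(x(i/n))_i$. Hoeffding's inequality, the Borel–Cantelli lemma and the convergence of Riemann sums give $\mathcal A_n\hat{\mathbf x}^{m-1}=(1+o(1))\mathbf b_n$, uniformly in the components. So Lemma 1 applies.

Suppose $\mathbf u,\mathbf v>\mathbf 0$ and $\mathbf 0<\mathcal A_n\mathbf u^{m-1}\le\mathcal A_n\mathbf v^{m-1}$. At an index where $\theta=\max_i u_i/v_i$ is attained, $(\mathcal A_n\mathbf u^{m-1})_i\ge\theta^{m-1}(\mathcal A_n\mathbf v^{m-1})_i$. Hence $\theta\le1$. This comparison and homogeneity give $\mathbf x_n^*=(1+o(1))\hat{\mathbf x}$.

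At $\hat{\mathbf x}$, each entry of $nF_n'$ is a mean of $m-1$ averages, each of $n^{m-2}\ge n$ independent bounded terms. By Hoeffding's inequality it equals $J(i/n,j/n)+o(1)$, uniformly in $i,j$. The entries of $F_n'$ are positive combinations of monomials in the $x_i^{\pm1}$ of bounded degree. Thus relative changes $O(\delta)$ in $\mathbf x$ cause relative changes $O(\delta)$ in these entries. This proves the assertions on $F_n'$. Finally, $\|M(\mathcal B_n)\|=O(n^{2-m})$. ∎

The preconditioner of [1] is $P=I+S+K$, where the only nonzero entries of $S$ and $K$ are
$$S_{i,i+s}=-\alpha_i\,a_{i(i+s)\dots(i+s)},\qquad K_{i,i-k}=-\beta_i\,a_{i(i-k)\dots(i-k)}.$$
These tensor entries are nonzero, so prescribing the weights is the same as prescribing the entries of $S$ and $K$. The preconditioned schemes have the form

$$\mathbf y_{j+1}=\mathbf y_j+E^{-1}P\big(\mathbf b_n-\mathbf y_j+F_n(\mathbf y_j)\big).\tag{2}$$

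The *Jacobi type* scheme has $E=I$; this is the splitting $\mathcal E_2-\mathcal F_2$ of [1]. In the *SOR type* scheme, $E$ is the lower triangular part of $PM(\mathcal A_n)$ with its diagonal divided by a fixed $\omega>0$. The *Gauss–Seidel type* scheme is the case $\omega=1$. We always assume that $\|P\|$ and $\|E^{-1}\|$ are bounded in $n$.

**Definition 2.** Let $T_n$ be the Jacobian of (2) at $\mathbf y_n^*$. The *convergence factor* is
$$R=\lim_{j\to\infty}\ \limsup_{n\to\infty}\|T_n^j\|^{1/j}.$$

**Lemma 3.** *If $R<r<1$, there are $C,\delta>0$ such that, for all large $n$,*
$$\|\mathbf y_0-\mathbf y_n^*\|\le\delta\quad\Longrightarrow\quad\|\mathbf y_j-\mathbf y_n^*\|\le Cr^j\|\mathbf y_0-\mathbf y_n^*\|\quad(j\ge0).$$
*No such estimate holds with $r<R$.*

**Proof.** Choose $l$ with $\limsup_n\|T_n^l\|<r^l$. By the equicontinuity in Lemma 2, $l$ steps of (2) contract by $r^l$ on a ball whose radius is independent of $n$. Conversely, the estimate implies $\|T_n^j\|\le Cr^j$. ∎

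As in [14], let $\mathfrak A$ be the Banach algebra of bounded sequences of $n\times n$ matrices modulo null sequences, with norm $\limsup_n\|\cdot\|$. An element is invertible exactly when its matrices have uniformly bounded inverses for large $n$. We denote the class of $(T_n)$ by $T$, so that $R=\operatorname{spr}T$. We write $J$ also for the class of $(\frac1nJ(\frac in,\frac jn))_{ij}$, and $\hat f$ for the class of $\operatorname{diag}(f(i/n))$. By Lemma 2,

$$T=-N+(I+N)J,\qquad N=E^{-1}P-I.\tag{3}$$

For the Jacobi type scheme, $N=S+K$. For the SOR type scheme, $E=\omega^{-1}I+K$ in $\mathfrak A$. In particular, the Jacobi and Gauss–Seidel type schemes have the same $T$ when $K=0$.

For a complex measure $\eta$ on $[0,1]$, define the Fredholm determinant
$$D(\eta)=\sum_{j\ge0}\frac{(-1)^j}{j!}\int\det\big(J(t_\mu,t_\nu)\big)_{\mu,\nu\le j}\,d\eta(t_1)\cdots d\eta(t_j).$$

**Lemma 4.** *The function $D$ is continuous along weak\* convergent sequences, and $D(\eta+z\delta_t)$ is affine in $z$. For $f\in C[0,1]$, the element $I-\hat fJ$ is invertible if and only if $D(f\,dt)\ne0$.*

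**Proof.** By Hadamard's inequality the series converges uniformly on bounded sets, and each term is continuous along weak\* convergent sequences. A determinant with two equal rows vanishes, so $z$ occurs only linearly.

By Fredholm's theorem [15], the kernel $f(t)J(t,u)$ has a continuous resolvent kernel if $D(f\,dt)\ne0$. Otherwise $I-f\mathcal J$ has a continuous null function. Sampling continuous kernels is multiplicative in $\mathfrak A$, by the convergence of Riemann sums. It therefore gives an inverse in the first case and approximate null vectors in the second. ∎

We say that $N$ has *moments* $\mu_j\in C[0,1]$ if $\mu_0=1$, $JN^jJ=J\hat\mu_jJ$ and $\max|\mu_j|\le\|N^j\|$ for all $j$.

**Proposition 1.** *Suppose that $N$ has moments $\mu_j$. For $|w|<1/\operatorname{spr}N$, put*
$$\phi(w,t)=\sum_{j\ge0}\mu_j(t)(-w)^j,\qquad p(w,t)=1-(1-w)\phi(w,t).$$
*Then $I-wT$ is invertible if and only if $g(w):=D(p(w,\cdot)\,dt)\neq0$. If $N$ is nilpotent, then $1/R$ is the least modulus of a zero of $g$ (with $R=0$ if there is none), and $\operatorname{spr}T_n\to R$.*

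**Proof.** By (3), $I-wT=(I+wN)(I-HJ)$, where $H=I-(1-w)(I+wN)^{-1}$. The Neumann series gives $JHJ=J\hat pJ$. Hence $X=(H-\hat p)J$ satisfies $JX=0$, and so $X^2=0$. It follows that
$$I-wT=(I+wN)(I-\hat pJ)(I-X).$$
The outer factors are invertible, and Lemma 4 applies to the middle one.

Let $N$ be nilpotent. Then $g$ is entire and $g(0)=1$, which gives the formula for $R$. Clearly $\limsup\operatorname{spr}T_n\le R$. If $R>0$, take a spectral point $\lambda$ of $T$ with $|\lambda|=R$. It is isolated, so for large $n$ the resolvents of $T_n$ are uniformly bounded on any fixed small circle around it. If infinitely many $T_n$ had no eigenvalue inside this circle, the maximum principle would bound $(\lambda I-T_n)^{-1}$ along that subsequence. This contradicts the first assertion, whose proof applies to any subsequence of dimensions. ∎

**Remark 1.** If the weights are bounded in $n$, for example if they lie in $[0,1]$, then $S=K=0$ in $\mathfrak A$. The Jacobi and Gauss–Seidel type schemes then have $R=\rho$ for all offsets, exactly as without preconditioning.

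## 3. The Jacobi, Gauss–Seidel and SOR type schemes with large weights

### 3.1. One distant diagonal with a common weight

In this subsection the family is flat, $K=0$, $s/n\to\sigma\in(0,1)$, and the scheme is of Jacobi or Gauss–Seidel type. As in the experiments of [1], all the weights are equal. We write them as $\alpha_i=an^{m-1}/\rho$ with $a\in\mathbb R$.

The number $\mathbf 1^TS^j\mathbf 1$ is $a^j$ times a sum of $(n-js)_+$ products of $j$ distinct $\xi$'s. Each $\xi$ occurs in at most $j$ of these products. McDiarmid's inequality gives $n^{-1}\mathbf 1^TS^j\mathbf 1\to a^j(1-j\sigma)_+$. Since $J$ is the class of $\rho\mathbf 1\mathbf 1^T/n$, these limits are the moments of $S$. Also $S$ is nilpotent, and $D(f\,dt)=1-\rho\int f$. Proposition 1 therefore applies with

$$g(w)=\varepsilon+\rho(1-w)\phi_\sigma(aw),\qquad \phi_\sigma(z)=\sum_{j\ge0}(1-j\sigma)_+(-z)^j.\tag{4}$$

Put $q=\lceil1/\sigma\rceil$ and write $g(w)=\prod_{i=1}^q(1-\lambda_iw)$, so that $R=\max|\lambda_i|$. The coefficient of $w$ gives $\rho|1+(1-\sigma)a|\le qR$. Hence the minimum of $R$ over $a$ exists, and we denote it by $R_1(\sigma,\varepsilon)$.

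If $R\le1$, then $\varepsilon=g(1)=\prod|1-\lambda_i|\ge(1-R)^q$. Thus

$$R\ge1-\varepsilon^{1/q},\quad\text{with equality only if } g(w)=(1-Rw)^q.\tag{5}$$

This is the analogue of Kahan's determinant bound for SOR.

**Proposition 2.** *Let $\sigma_*=2\sqrt3-3$.*

1. *For each $\sigma_1<\sigma_*$ there is $C$ such that $\varepsilon\le1-R_1\le C\varepsilon$ for all $0<\sigma\le\sigma_1$ and $0<\varepsilon<1$.*
2. *If $\sigma=\sigma_*$, then $1-R_1\sim(\varepsilon/4)^{1/3}$ as $\varepsilon\to0$.*
3. *If $\sigma_*<\sigma<1/2$, then, as $\varepsilon\to0$,*
$$1-R_1\sim\Big(\frac12+\frac{1-\sigma}{2\sqrt{\sigma^2+6\sigma-3}}\Big)^{1/2}\sqrt\varepsilon .$$
4. *If $1/2\le\sigma<1$, then $R_1=1-\sqrt\varepsilon$. It is attained at $a=\gamma/(1-\sigma)$, where $\gamma=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$.*

The proof needs two lemmas. They show that the order of acceleration is decided by the zero of $\phi_\sigma$ nearest to the origin.

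**Lemma 5.** *If $0<\sigma<\sigma_*$, then no zero of $\phi_\sigma$ of least modulus is real.*

**Proof.** There is no zero on $(-\infty,0]$. For $1/3\le\sigma<1/2$ we have $\phi_\sigma(z)=1-(1-\sigma)z+(1-2\sigma)z^2$. Its discriminant $\sigma^2+6\sigma-3$ is negative for $\sigma<\sigma_*$.

Now let $\sigma<1/3$, so that $q\ge4$, and put $\theta=1/\sigma-q+1\in(0,1]$. Taking second differences of the coefficients gives

$$(1+z)^2\phi_\sigma(z)=U(z)+V(z),\qquad U=1+(1+\sigma)z,\quad V=\sigma(-z)^q(1-\theta-\theta z).\tag{6}$$

Let $z_0>0$ be a zero of $\phi_\sigma$. On the circle $|z|=z_0$,
$$|U(z)|\le U(z_0)=|V(z_0)|\le|V(z)|,$$
and the first inequality is strict unless $z=z_0$. By Rouché's theorem, $V+\tau U$ has at least $q$ zeros in $|z|<z_0$ for $0<\tau<1$. Letting $\tau\to1$, we find that $U+V$ has at least $q$ zeros in $|z|\le z_0$. Its only zero on the circle is $z_0$.

By Descartes' rule, $z_0$ has multiplicity one if $q$ is even, and at most two if $q$ is odd. The factor $(1+z)^2$ accounts for at most two more zeros. Since $q\ge4$ in the even case and $q\ge5$ in the odd case, $\phi_\sigma$ has a zero in $|z|<z_0$. ∎

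**Lemma 6.** *Let $\Phi(z)=(1-z/z_0)^d\psi(z)$, where $z_0>0$, $d\in\{1,2\}$, and $\psi$ is a real polynomial with $\psi(0)=1$ and no zero in $|z|\le z_0$. Let $1/R(a)$ be the least modulus of a zero of $g(w)=\varepsilon+\rho(1-w)\Phi(aw)$. Then, as $\varepsilon\to0$,*
$$1-\inf_{a\in\mathbb R}R(a)\sim c\,\delta,\qquad c=d^{-d/(d+1)},\quad\delta=\big(\varepsilon/\psi(z_0)\big)^{1/(d+1)} .$$

**Proof.** Consider a sequence $\varepsilon\to0$ and values $a$ with $R(a)<1$. The leading coefficient of $g$ has modulus at most $1$, so we may assume $a\to a_0$. Hurwitz's theorem gives $|a_0|\le z_0$. If $a_0\neq z_0$, then $\Phi(a_0)>0$. Hence $g(1+C\varepsilon)<0$ for a fixed large $C$, and $1-R=O(\varepsilon)$.

Let $a_0=z_0$, and write $z_0/a=1+\delta h$ and $w=1+\delta v$. Uniformly for bounded $v$,
$$g(w)/\varepsilon=1-(1+o(1))\,v(h-v)^d .$$
If $|h|\to\infty$, then $g$ has a real zero with $v\to0$, so $1-R\le o(\delta)$. Otherwise we may assume $h\to h_0$. Exactly $d+1$ zeros of $g$ tend to $1$, and the others stay outside a fixed disc of radius larger than $1$. Therefore
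$$(1-R)/\delta\to\min\{\operatorname{Re}v:\ v(h_0-v)^d=1\}.$$

We claim that this minimum is at most $c$. If $h_0\le(d+1)c$, this follows from the Gauss–Lucas theorem and the critical point $h_0/(d+1)$. If $h_0\ge(d+1)c$, then $c(h_0-c)^d\ge1$, so there is a root in $(0,c]$.

For $h=(d+1)c$, the limiting roots are $1,1$ when $d=1$, and $c,c,4c$ when $d=2$. So the bound is attained. ∎

**Proof of Proposition 2.** In part 4 we have $q=2$, and the stated $a$ gives $g(w)=(1-(1-\sqrt\varepsilon)w)^2$. This is optimal by (5).

In part 2, $\phi_\sigma$ is a quadratic with a double positive zero. In part 3, it has zeros $0<z_1<z_2$. Both parts follow from Lemma 6, with $\psi=1$ and with $\psi(z_1)=1-z_1/z_2$, respectively.

In part 1, the choice $a=0$ gives the lower bound. If the upper bound fails, there is a sequence of parameters with $(1-R)/\varepsilon\to\infty$ and $\sigma\to\sigma_0\le\sigma_1$. In particular $\varepsilon\to0$.

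Suppose first that $\sigma_0>0$. Then $q$ and $a$ are bounded, and we may assume $a\to a_0$. By Hurwitz's theorem, $\phi_{\sigma_0}$ has no zero in $|z|<|a_0|$. Lemma 5 then gives $\phi_{\sigma_0}(a_0)>0$. Thus $g(1+C\varepsilon)<0$ for a fixed $C$, a contradiction.

Suppose that $\sigma_0=0$. If $a\le0$, then $g(1/\rho)\le0$ and $R\ge\rho$, so we may assume $a>0$. Locally uniformly in $\zeta$,
$$\sigma\,\phi_\sigma(-e^{\sigma\zeta})\to\int_0^1(1-u)e^{u\zeta}\,du=\frac{e^\zeta-1-\zeta}{\zeta^2}.$$
The limit has exponential type and is not of the form $e^{A\zeta+A'}$, so it has a zero $\zeta_0$. For $\zeta$ near $\zeta_0$ and small $\sigma$, the point $w=-e^{\sigma\zeta}/a$ has negative real part. Hence $|1-w|\ge1$, and $\sigma g(w)/(\rho(1-w))$ has the same limit.

By Hurwitz's theorem, $g$ has a zero with $a|w|\le e^{L\sigma}$, where $L=|\zeta_0|+1$. Thus $a/R\le e^{L\sigma}$. On $[0,e^{L\sigma}]$, identity (6) gives $\phi_\sigma(z)=1/(1+z)+O(\sigma)\ge1/3$. Since $g>0$ on $[0,1/R)$,
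$$0\le g(1/R)\le\varepsilon-\tfrac13\rho\,(1/R-1).$$
Again $1-R=O(\varepsilon)$, a contradiction. ∎

**Proposition 3.** *Let $e=\varepsilon^{1/3}$, and let $\sigma_\varepsilon$ be the root in $(1/3,1/2)$ of*
$$\frac{(1-\sigma)^2}{1-2\sigma}=\frac{(2+e)^2}{1+e+e^2}.\tag{7}$$
*Then $R_1(\sigma_\varepsilon,\varepsilon)=1-\varepsilon^{1/3}$, and $\sigma_\varepsilon\to\sigma_*$ as $\varepsilon\to0$. For all sufficiently small $\varepsilon$, every other $\sigma\in(0,1)$ gives a strictly larger $R_1$.*

**Proof.** On $[1/3,1/2)$ the left side of (7) increases from $4/3$ to $\infty$, and it equals $4$ at $\sigma_*$. The right side lies in $(3,4)$ and tends to $4$. So $\sigma_\varepsilon$ exists, is unique and tends to $\sigma_*$.

On this interval $q=3$. By (5), $R\ge r:=1-e$, with equality exactly when $g=(1-rw)^3$. Comparing coefficients with (4), this means

$$a(1-\sigma)=r^2(3-r)/\rho,\qquad a^2(1-2\sigma)=r^3/\rho.\tag{8}$$

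Since $\rho=r(1+e+e^2)$, eliminating $a$ gives (7). For $\sigma\ge1/2$, and uniformly for $\sigma<1/3$, Proposition 2 gives $1-R_1<\varepsilon^{1/3}$ when $\varepsilon$ is small. ∎

### 3.2. Two distant diagonals with common weights

With one diagonal and a common weight, the cube root requires $s/n$ to be tuned. The second diagonal of [1] removes this requirement.

**Proposition 4.** *Consider a flat family and the Jacobi type scheme, with $\alpha_i=an^{m-1}/\rho$ and $\beta_i=cn^{m-1}/\rho$. Let $s/n\to\sigma$ and $k/n\to\kappa$, where*
$$\tfrac12<\sigma<1,\qquad \tfrac12(1+\sigma)<\kappa<1 .$$
*Then $1-\inf_{a,c\in\mathbb R}R$ has exact order $\varepsilon^{1/3}$ as $\varepsilon\to0$. With $a=0$ or $c=0$, the optimum is $R=1-\sqrt\varepsilon$.*

**Proof.** For large $n$ we have $S^2=K^2=KSK=0$, so $N^4=0$. Each of $K$, $SK$, $KS$ and $SKS$ has $n-k$ structurally nonzero entries. As in Section 3.1, the moments are
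$$\mu_1=a(1-\sigma)+c(1-\kappa),\qquad\mu_2=2ac(1-\kappa),\qquad\mu_3=a^2c(1-\kappa).$$
If $ac=0$, then $g$ has degree at most two, and the proof of Proposition 2(4) applies.

Now take $c=\tau a/(1-\kappa)$. Then $\phi(w)=\Phi(aw)$, where
$$\Phi(z)=1-(1-\sigma)z-\tau z(1-z)^2 .$$
Let $\tau$ be the minimum of $(1-(1-\sigma)z)/(z(1-z)^2)$ on $(0,1)$. The minimizer is a multiple zero of $\Phi$. Since $\Phi(1)>0$ and $\Phi(+\infty)=-\infty$, the third zero exceeds $1$. Lemma 6 with $d=2$ gives the order $\varepsilon^{1/3}$.

Conversely, suppose that $(1-R)/\varepsilon^{1/3}\to\infty$ along a sequence. Write $g=\prod_{i=1}^4(1-\lambda_iw)$. From $\prod|1-\lambda_i|=\varepsilon$ we get $|1-\lambda_i|\le\varepsilon/(1-R)^3\to0$. Thus $g\to(1-w)^4$, and $(\mu_1,\mu_2,\mu_3)\to(3,3,1)$. The last two limits force $a\to2/3$ and $c(1-\kappa)\to9/4$. The first then gives $1-\sigma=9/8$, which is impossible. ∎

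### 3.3. Fixed offsets and general kernels

In this subsection the dense family is arbitrary, and $s,k$ do not depend on $n$. We call the entries *periodic* if $(S_{i,i+s})_i$ and $(K_{i,i-k})_i$ are taken from fixed real periodic sequences, and *constant* if the period is one. We first show that one diagonal realizes any finite list of moments.

**Lemma 7.** *For real $\mu_1,\dots,\mu_d\in C[0,1]$ there is a bounded $S$ with offset $s$, with $S^{d+1}=0$, and with moments $1,\mu_1,\dots,\mu_d,0,\dots$. If the $\mu_j$ are constants, its entries are periodic.*

**Proof.** For $j=1,\dots,d$, form the block $(v_j(t),1,\dots,1,0)$ with $j-1$ ones. Concatenate these blocks into a word $W(t)$ of length $\ell$, and repeat it periodically. Let $S_{i,i+s}$ be letter number $\lceil i/s\rceil$ of $W(i/n)$. Then $S^{d+1}=0$.

A row sum of $S^l$ is a product of $l$ consecutive letters. For continuous $v_j$, the average of these row sums over $s\ell$ consecutive interior rows near $tn$ is
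$$\frac1\ell\sum_{j=l}^d\big(v_j(t)+j-l\big)+o(1).$$
Since $S^l$ is banded and the kernel $J$ is uniformly continuous, the limit of this average is the $l$th moment. Equating it with $\mu_l(t)$ gives a triangular linear system for $v_1(t),\dots,v_d(t)$ with nonzero constant diagonal. ∎

Let $\Omega$ be the complex plane with the reciprocals of the nonzero eigenvalues of $\mathcal J$ removed. It is a domain, symmetric about the real axis, and it contains $[0,1]$. If only one point is removed, put $r_*=0$.

Otherwise let $\pi$ be the universal covering map from the unit disc onto $\Omega$, with $\pi(0)=0$ and $\pi'(0)>0$. By uniqueness, $\pi$ commutes with conjugation. So it is real and increasing on $(-1,1)$, and real paths starting at $0$ lift to real paths. In particular, there is a unique $r_*\in(0,1)$ with $\pi(r_*)=1$.

**Proposition 5.** *Consider the Jacobi, Gauss–Seidel and SOR type schemes with fixed offsets.*

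1. *If the entries are constant, then $R\ge(1-\varepsilon)/(1+\varepsilon)$.*
2. *The infimum of $R$ over all these schemes and all periodic entries is $r_*$. It is approached by the Jacobi and Gauss–Seidel type schemes with $K=0$.*
3. *Suppose that the eigenvalues of $\mathcal J$ other than $\rho$ have modulus at most $\nu$, where $0<\nu<\rho$. Then*
$$r_*\le\frac{\ell_1-\ell_0}{\ell_1+\ell_0},\qquad \ell_0=\log\frac\rho\nu,\quad \ell_1=\log\frac{\rho-\nu^2}{\nu\varepsilon}.$$

**Proof.** Let the entries be periodic with period $\ell$, and assume $R<1$. Let $\mathfrak P$ be the closed unital subalgebra of $\mathfrak A$ generated by $S$ and $K$.

We first check that $N\in\mathfrak P$, which needs proof only when $E=\omega^{-1}I+K$. The terms of $(I+\omega K)^{-1}=\sum_j(-\omega K)^j$ occupy different diagonals, and the entries of $(\omega K)^{j\ell}$ are $j$th powers of entries of $(\omega K)^\ell$. Boundedness of the inverse therefore forces $\|(\omega K)^\ell\|<1$. So the series converges in $\mathfrak P$.

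A polynomial $Y$ in $S$ and $K$ is banded, and its row sums are periodic except in a bounded number of rows. Their mean $\langle Y\rangle$ satisfies $|\langle Y\rangle|\le\|Y\|$ and $JYJ=\langle Y\rangle J^2$. This extends to $\mathfrak P$ by continuity. Hence $N$ has the constant real moments $\langle N^j\rangle$.

Next, consider the bounded vector sequences with $\|\mathbf v_n\|_1=o(n)$, modulo null sequences. This space is invariant under $\mathfrak P$ and is annihilated by $J$, so $T=-N$ on it. A banded matrix attains its norm on a sign vector of bounded support. Thus restriction to this space preserves the norm of every polynomial in $S,K$, and hence of every element of $\mathfrak P$. It follows that $\|N^j\|\le\|T^j\|$ and $\operatorname{spr}N\le R$.

By Proposition 1, $p$ is now an analytic map from $|w|<1/R$ into $\Omega$. It is real on the real axis, with $p(0)=0$ and $p(1)=1$.

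1. For constant entries, $\langle\cdot\rangle$ is multiplicative. With $\mu=\langle N\rangle$, we have $|\mu|\le R$ and $p(w)=(1+\mu)w/(1+\mu w)$. If $\rho-\mu\varepsilon>R$, then $p$ takes the forbidden value $1/\rho$ at $w=1/(\rho-\mu\varepsilon)$. Hence $R\ge\rho-\mu\varepsilon\ge\rho-R\varepsilon$.

2. Suppose $r_*>0$. Let $h$ map the unit disc analytically into $\Omega$, be real on $(-1,1)$, and satisfy $h(0)=0$ and $h(r)=1$ with $0<r<1$. Its lift fixing $0$ is real on $(-1,1)$, so it sends $r$ to $r_*$. The Schwarz lemma gives $r_*\le r$. Taking $h(z)=p(z/r)$ for $R<r<1$ proves $R\ge r_*$.

   Conversely, let $r_*<r<1$. Put $p_0(w)=\pi(r_*w)$, or $p_0(w)=(1-\varepsilon^w)/\rho$ if $r_*=0$. Then $(1-p_0)/(1-w)$ is analytic near the disc $|w|\le1/r$ and equals $1$ at $0$. For a sufficiently long Taylor polynomial $\phi$ of this function, $1-(1-w)\phi$ maps that disc into $\Omega$. Lemma 7 realizes $\phi$ by periodic entries, and Proposition 1 gives $R<r$.

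3. The map $G(\zeta)=\nu(1-\rho\zeta)/(\rho-\nu^2\zeta)$ sends $\{|\zeta|<1/\nu\}\setminus\{1/\rho\}\subset\Omega$ onto the punctured unit disc. It satisfies $G(0)=e^{-\ell_0}$ and $G(1)=e^{-\ell_1}$. Apply the Schwarz lemma argument of part 2 to
$$h(z)=G^{-1}\Big(\exp\Big(-\ell_0\,\frac{1+z}{1-z}\Big)\Big).\qquad∎$$

For fixed $\nu$, periodic entries thus make $1-R$ at least of order $1/\log(1/\varepsilon)$. They cannot go below $r_*$, whatever the fixed offsets or the relaxation parameter. This barrier disappears when the periodic pattern is allowed to change slowly along the diagonal.

**Proposition 6.** *For every dense family, every fixed $s$ and every $r\in(0,1)$, there are real entries $S_{i,i+s}$, bounded uniformly in $i$ and $n$, such that the Jacobi and Gauss–Seidel type schemes with $P=I+S$ have $R<r$.*

**Proof.** We construct $p(w,\cdot)$ first as a measure and then smooth it. For an integer $d$, put
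$$\lambda_l=dt-\frac1d\sum_{j=l+1}^d\delta_{j/d}\quad(0\le l\le d),\qquad\eta_0(w)=w\lambda_0 .$$
As $d\to\infty$, $\lambda_0\to0$ weak\*. By Lemma 4, for large $d$ we have $D(\eta_0(w))\ne0$ on $|w|\le2/r$.

For large $d$ we also have $D(\lambda_l)>0$ for all $l$. Indeed, if $l/d\to\tau$, then $\lambda_l\to1_{[0,\tau]}dt$ weak\*. The restriction of $\mathcal J$ to $[0,\tau]$ has spectral radius below $1$. So $z\mapsto D(z1_{[0,\tau]}dt)$ has no zero on $[0,1]$ and is positive at $1$. Fix a $d$ with both properties.

We construct measures $\eta_l(w)=\eta_{l-1}(w)+z_l(w)\delta_{l/d}$, with $z_l$ analytic on $|w|<2/r$ and real for real $w$, such that
$$\eta_l(0)=0,\qquad\eta_l(1)=\lambda_l,\qquad D(\eta_l(w))\ne0\quad(|w|<2/r).$$
Suppose $\eta_{l-1}$ is given. By Lemma 4,
$$D\big(\eta_{l-1}(w)+z\delta_{l/d}\big)=D(\eta_{l-1}(w))\,\big(1-z\theta(w)\big),$$
where $\theta$ is analytic and real for real $w$. Define
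$$z_l(w)=\int_0^{cw}e^{-u\theta(w)}\,du .$$
Then $z_l(0)=0$, and $1-z_l(w)\theta(w)=e^{-cw\theta(w)}$ never vanishes. Since $1-\theta(1)/d=D(\lambda_l)/D(\lambda_{l-1})>0$, a real $c$ can be chosen with $z_l(1)=1/d$. This completes the induction.

Each function $z_l(w)-w/d$ vanishes at $0$ and $1$. Therefore
$$\eta_d(w)=w\,dt+w(1-w)\sum_{l=1}^dh_l(w)\,\delta_{l/d},$$
with analytic $h_l$. Replace each $h_l$ by a long Taylor polynomial $\tilde h_l$, and each $\delta_{l/d}$ by a continuous probability density $f_l$ concentrated near $l/d$. By Lemma 4 and compactness, $D$ remains nonzero on $|w|\le1/r$.

The resulting measure has density $1-(1-w)\phi(w,t)$, where
$$\phi(w,t)=1-w\sum_{l=1}^d\tilde h_l(w)f_l(t).$$
This is a polynomial in $w$ with continuous real coefficients and constant term $1$. Lemma 7 realizes it, and Proposition 1 gives $R<r$. ∎

### 3.4. Convergence from the zero vector

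The preceding results are local. For the square-root choice we can also treat the starting vector used in [1].

**Proposition 7.** *Consider a flat family and the Jacobi type scheme with $K=0$, and let $\gamma=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$. Take either $s=\lceil n/2\rceil$ with all entries $2\gamma$, or $s=1$ with entries $2\gamma,0,2\gamma,0,\dots$. For every $r>1-\sqrt\varepsilon$ there is $C$, independent of $n$, such that for all large $n$ the iterates from $\mathbf x_0=\mathbf 0$ are positive for $j\geq 1$ and satisfy $\|\mathbf y_j-\mathbf y_n^*\|\le Cr^j$.*

**Proof.** In both cases $S^2=0$ and $\mu_1=\gamma$, so $R=r_0:=1-\sqrt\varepsilon$. Define $c_{-1}=0$, $c_0=1$, $d_j=c_j-c_{j-1}$ and
$$c_{j+1}=1+\rho\Big(\tfrac12c_j^{1/(m-1)}+\tfrac12(c_j+2\gamma d_j)^{1/(m-1)}\Big)^{m-1}.$$
Put $u_j=1/\varepsilon-c_j$. We claim that $0\le r_0d_j\le(1-r_0)u_j$ for all $j\ge0$.

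This holds for $j=0$. If it holds for $j$, the power mean above lies between $c_j$ and $c_j+\gamma d_j$. Using $\rho\gamma=r_0^2$ and $\varepsilon=(1-r_0)^2$, we obtain
$$\varepsilon u_j\le d_{j+1}\le\varepsilon u_j+r_0^2d_j\le(1-r_0)u_j .$$
Hence $r_0u_j\le u_{j+1}\le\rho u_j$, and the claim holds for $j+1$. In particular, $c_j$ increases to $1/\varepsilon$.

Let $\tilde{\mathbf y}_{j+1}=c_j\mathbf 1+d_jS\mathbf 1\ge\mathbf 1$. Then $\mathbf y_1=\tilde{\mathbf y}_1$, and Hoeffding's inequality gives $\|\mathbf 1+F_n(\tilde{\mathbf y}_j)-c_j\mathbf 1\|\to0$ for each $j\ge1$. The iteration reads
$$\mathbf y_{j+1}=-S\mathbf y_j+(I+S)\big(\mathbf 1+F_n(\mathbf y_j)\big),$$
and $S\tilde{\mathbf y}_j=c_{j-1}S\mathbf 1$. By induction, $\|\mathbf y_j-\tilde{\mathbf y}_j\|\to0$ for each fixed $j\ge1$. After a number of steps independent of $n$, the iterates therefore enter the ball of Lemma 3, which we may take small enough to preserve positivity. ∎

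## 4. Numerical examples

The values in this section are evaluated from the formulas of Section 3. They describe the limit $n\to\infty$ and are not measurements from machine runs.

**Example 1.** Take a flat family with $\varepsilon=10^{-3}$ and $K=0$. Table 1 lists $R$ for the Jacobi and Gauss–Seidel type schemes, together with the asymptotic number of steps per decimal digit, $\log10/\log(1/R)$.

*Table 1. Limiting convergence factors for Example 1.*

| Offset | Weights or entries | $R$ | Steps per digit |
|---|---|---|---|
| any | weights in $[0,1]$ | $0.999$ | $2301$ |
| $s=1$ | any constant entries | $\ge0.998$ | $\ge1151$ |
| $s/n\to1/2$ | common weight, $a\approx1.877$ | $0.968$ | $72$ |
| $s/n\to\sigma_\varepsilon\approx0.4638$ | common weight, $a\approx3.176$ | $0.900$ | $22$ |
| $s=1$ | periodic entries $\approx(1.877,\,0)$ | $0.968$ | $72$ |
| $s=1$ | periodic entries $\approx(4.636,\,0.472,\,0)$ | $0.900$ | $22$ |

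In the last row, the two nonzero entries have sum $189/37$ and product $81/37$, so that the moments equal the right sides of (8). All the listed weights are nonnegative.

**Example 2.** Let $B$ be a finite sum of products $f(t_1)\cdots f(t_m)$ with positive continuous $f$. Then $\mathcal J$ is similar to a positive semidefinite operator, so its eigenvalues $\lambda$ lie in $[0,\rho]$.

For $s=1$ and the entries $2\gamma,0,2\gamma,0,\dots$, the zeros of $g$ solve $1-\lambda(1+\gamma)w+\lambda\gamma w^2=0$. They have modulus $(\lambda\gamma)^{-1/2}$, so $R=1-\sqrt\varepsilon$. If $\varepsilon=10^{-3}$ and the other eigenvalues are at most $0.1$, Proposition 5 shows that suitable periodic entries give $R<0.6$.

## 5. Concluding remarks

For dense tensors of order at least three and large dimension, the preconditioners of [1] become effective when the weights have size $n^{m-1}$. For flat families and one diagonal with a common weight, the position of the diagonal determines the order of acceleration, and the best position for small $\varepsilon$ is close to $(2\sqrt3-3)n$. For general kernels and fixed offsets, the attainable factor is determined by how the entries vary along the diagonal.

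The limit $n\to\infty$ is taken before $\varepsilon\to0$, and we give no bound on the dimension needed for a given $\varepsilon$. Apart from Proposition 7, the convergence statements are local. The entries in Propositions 5 and 6 may be large and of either sign, and choosing them requires information about $\mathcal J$. We have not determined the optimal order for two common weights outside the region of Proposition 4.
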